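# Simple and Complete Stability Analysis of Nonnegative Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonnegative orthogonal matching pursuit (NOMP) is a greedy method for sparse coding. The main theorem of Lin and Kung (2014) states that, over a nonnegative dictionary of coherence $\mu$, NOMP recovers the support of a nonnegative $k$-sparse code whenever the noise has norm less than $\frac{\sqrt2}{2}(1-\mu k)z_{\min}$. Their proof analyzes the first round and then appeals to repetition, although its key lower bound can fail in the second round. In this work, we prove the theorem, with the same hypotheses and constant, from a single inequality and the first-order conditions for nonnegative least squares. The inequality holds in every round. It shows at once that NOMP does not stop early, selects only correct atoms, and ends with a positive coefficient on each of them.

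## 1. Introduction

We consider recovering the support of a sparse nonnegative code from noisy data. NOMP selects one dictionary atom per round and refits the selected coefficients by nonnegative least squares. Lin and Kung (2014) used it as an image encoder and supported their experiments with a stability theorem. The theorem allows any coherence below $1/k$, whereas the classical guarantee for orthogonal matching pursuit (OMP) needs coherence below $1/(2k-1)$.

The difficulty lies in the rounds after the first. Apart from noise, the first residual is a nonnegative combination of atoms, so cross terms can be discarded when bounding a correlation from below. Later residuals have coefficients of both signs, because the fit can overshoot the true code.

We handle this by looking at the coefficient error of largest *absolute* value. One estimate shows that its atom has nonzero correlation with the residual. An atom with a positive fitted coefficient is orthogonal to the residual, so this atom must have fitted coefficient zero. The largest error is therefore never an overshoot, and the same estimate shows that its atom beats every incorrect one. We present two results:

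- A short, self-contained proof of the full theorem (Section 3.2). It uses no projections, matrix inverses, eigenvalue bounds, or ordering of the coefficients.
- A by-product, not needed for that proof: the theorem also covers the truncated least squares shortcut that Lin and Kung suggest in practice (Section 3.3).

## 2. Related Work

For OMP, exact recovery when $\mu<1/(2k-1)$ is classical (Tropp, 2004). Donoho et al. (2006, Theorem 5.1) allow noise of norm below $\frac12(1-(2k-1)\mu)z_{\min}$. From their analysis we take the device of testing the atom with the largest coefficient in the residual. This coefficient has magnitude at least $z_{\min}$ as long as some true atom is unused.

Nonnegative OMP appears in Bruckstein et al. (2008). Ramamurthy et al. (2013) prove noiseless recovery for a partly nonnegative variant when $\mu<1/(2k-1)$, with separate lemmas to control the sign of the dominant correlation in the first and later rounds. Under the same coherence condition, Nguyen et al. (2019) treat noisy data by showing that OMP preserves the signs of the coefficients and hence agrees with its nonnegative version. These results allow signed dictionaries, but do not reach the range $1/(2k-1)\le\mu<1/k$. Shen and Mousavi (2019) use optimality conditions of the constrained fit to study noiseless recovery over general constraint sets.

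The closest work is that of Lin and Kung (2014), whose argument is the only earlier one we know for the theorem in its full range. The two benefits of a nonnegative dictionary are their observations: cross-correlations cost $\mu k$ rather than about $2\mu k$, and any two atoms are within distance $\sqrt2$. What we add is a two-sided form of their comparison that admits the zero vector as a competing atom. This lets the optimality conditions determine the sign of the largest error.

## 3. Recovering the Support with Nonnegativity Constraints

Let $\mathbf D$ be a dictionary of nonnegative unit-norm atoms $\mathbf d_p$, with coherence $\mu=\max_{p\ne q}\langle\mathbf d_p,\mathbf d_q\rangle$. The inner product of any two distinct atoms then lies in $[0,\mu]$.

### 3.1. Nonnegative OMP and Its Optimality Conditions

On input $\mathbf y$, NOMP starts with the selected set $S=\emptyset$, the code $\mathbf u=\mathbf 0$, and the residual $\mathbf r=\mathbf y$. It runs at most $k$ rounds of the following steps and returns $\mathbf u$.

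1. Find an index $q$ maximizing $\langle\mathbf r,\mathbf d_q\rangle$, with ties broken arbitrarily. If the maximum is not positive, stop. Otherwise add $q$ to $S$.
2. Let $\mathbf u$ minimize $\|\mathbf y-\mathbf D\mathbf u\|_2$ among nonnegative vectors supported in $S$.
3. Set $\mathbf r=\mathbf y-\mathbf D\mathbf u$.

The derivative of $\frac12\|\mathbf y-\mathbf D\mathbf u\|_2^2$ with respect to $u_p$ is $-\langle\mathbf r,\mathbf d_p\rangle$. In step 2, any coordinate in $S$ may be increased, and a positive one may also be decreased. Hence, initially and after every round,

$$
\langle\mathbf r,\mathbf d_p\rangle\le0\ \text{ if } p\in S,
\qquad
\langle\mathbf r,\mathbf d_p\rangle=0\ \text{ if } u_p>0. \tag{1}
$$

### 3.2. Stability Under Noise

For a round to succeed, a correct atom must have larger correlation than every incorrect atom, and this correlation must be positive. The second requirement is the first one with the zero vector as the competitor, so we treat them together.

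**Theorem 1** (stated by Lin and Kung, 2014). *Let $\mathbf z\ge\mathbf 0$ have support $T$ of size $k$ and smallest nonzero entry $z_{\min}$. If*

$$
\|\mathbf n\|_2<\tfrac{\sqrt2}{2}(1-\mu k)\,z_{\min}, \tag{2}
$$

*then the code returned by NOMP on input $\mathbf y=\mathbf D\mathbf z+\mathbf n$ has support $T$.*

*Proof.* Consider a state $(S,\mathbf u,\mathbf r)$ in which $S\subseteq T$ and $\mathbf u$ vanishes somewhere on $T$. Put $\mathbf e=\mathbf z-\mathbf u$, so that $\mathbf r=\sum_{p\in T}e_p\mathbf d_p+\mathbf n$. Choose $i\in T$ maximizing $|e_i|$. The vanishing coordinate gives $|e_i|\ge z_{\min}$.

Let $\mathbf d$ be either $\mathbf 0$ or an atom $\mathbf d_j$ with $j\notin T$. Since distinct atoms have inner products in $[0,\mu]$, the number $\langle\mathbf d_p,\mathbf d_i-\mathbf d\rangle$ is within $\mu$ of $1$ for $p=i$, and within $\mu$ of $0$ for every other $p\in T$. For the same reason, $\|\mathbf d_i-\mathbf d\|_2\le\sqrt2$. Expanding $\mathbf r$ and then using (2), which in particular implies $\mu k<1$, we get

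$$
\bigl|\langle\mathbf r,\mathbf d_i-\mathbf d\rangle-e_i\bigr|
\;\le\;\mu k\,|e_i|+\sqrt2\,\|\mathbf n\|_2
\;<\;|e_i|. \tag{3}
$$

So $\langle\mathbf r,\mathbf d_i-\mathbf d\rangle$ is nonzero and has the sign of $e_i$. Taking $\mathbf d=\mathbf 0$, we see from (1) that $u_i=0$, and so $e_i=z_i>0$. Therefore $\langle\mathbf r,\mathbf d_i\rangle$ exceeds both $0$ and every $\langle\mathbf r,\mathbf d_j\rangle$ with $j\notin T$. By (1) again, *the largest correlation is positive and is attained only in $T\setminus S$.*

This applies whenever $S\subsetneq T$, so each round adds a new index of $T$, and $S=T$ after $k$ rounds. Now $T\setminus S$ is empty, so the same conclusion shows that the final $\mathbf u$ cannot vanish anywhere on $T$. $\square$

Unit-norm atoms and exactly $k$ nonzeros are also the conventions of the original proof. The latter cannot be dropped: with $\mathbf D=\mathbf I_2$, $\mathbf z=(1,0)$ and $\mathbf n=(0,\varepsilon)$, a second round would fit the noise for every $\varepsilon>0$.

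### 3.3. Stability with Truncated Least Squares

To save time, Lin and Kung suggest replacing step 2 by unconstrained least squares on $S$, followed by setting negative coefficients to zero. The estimate behind (3) shows that this changes nothing in the regime of Theorem 1. The statement is related to the sign preservation result of Nguyen et al. (2019), but makes no assumption on the input.

**Proposition 2.** *Suppose $\mu k<1$. For every input $\mathbf y$, each code computed by NOMP is positive on the current selected set and is the unique unconstrained least squares fit on that set.*

*Proof.* Suppose a state $(S',\mathbf u',\mathbf r')$ has $u'_q=0$ for some $q\in S'$. Let $(S,\mathbf u,\mathbf r)$ be the state from which $q$ was selected. By step 1 and (1), $u_q=0$ and $\langle\mathbf r,\mathbf d_q\rangle>0\ge\langle\mathbf r',\mathbf d_q\rangle$. Thus $\mathbf e=\mathbf u'-\mathbf u$ is nonzero, is supported in $S'\setminus\{q\}$, and satisfies $\mathbf D\mathbf e=\mathbf r-\mathbf r'$.

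Choose $i$ maximizing $|e_i|$. For $\mathbf d\in\{\mathbf 0,\mathbf d_q\}$, the expansion used in (3) puts $\langle\mathbf r-\mathbf r',\mathbf d_i-\mathbf d\rangle$ within $\mu k|e_i|<|e_i|$ of $e_i$. It is therefore nonzero and has the sign of $e_i$. Either sign gives a contradiction:

- If $e_i<0$, then $u_i>0$, and (1) gives $\langle\mathbf r-\mathbf r',\mathbf d_i\rangle=-\langle\mathbf r',\mathbf d_i\rangle\ge0$.
- If $e_i>0$, then $u'_i>0$, and (1) with the choice of $q$ gives $\langle\mathbf r-\mathbf r',\mathbf d_i-\mathbf d_q\rangle=\langle\mathbf r,\mathbf d_i-\mathbf d_q\rangle+\langle\mathbf r',\mathbf d_q\rangle\le0$.

Hence all selected coefficients are positive, and (1) gives the normal equations of the unconstrained fit. Their solution is unique because the Gram matrix of at most $k$ atoms is strictly diagonally dominant. $\square$

By induction on the rounds, the exact and truncated algorithms have the same iterates under the same tie-breaking. Theorem 1 therefore holds for both.

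## 4. Comparison with the Original Proof

The argument of Lin and Kung runs through seven displays, numbered (3)–(9) in their paper. It sorts the coefficients, bounds a correct correlation from below, bounds an incorrect one from above, and combines the two with a noise estimate. This settles the comparison in the first round. The later rounds are said to follow in the same way.

The lower bound, however, does not carry over. Take $k=2$, $\mathbf n=\mathbf 0$, $z_1>z_2>0$, and two atoms with $\langle\mathbf d_1,\mathbf d_2\rangle=\mu\in(0,\frac12)$. The first round selects $\mathbf d_1$ with coefficient $z_1+\mu z_2$, which leaves

$$
\mathbf r=z_2(\mathbf d_2-\mu\mathbf d_1),
\qquad
\langle\mathbf r,\mathbf d_2\rangle=(1-\mu^2)z_2 .
$$

The second-round version of their inequality (4) would require $\langle\mathbf r,\mathbf d_2\rangle\ge z_2$. Completing their argument thus needs an additional step to control negative coefficients in the residual. It also needs checks that the algorithm does not stop early and that the last fit sets no true coefficient to zero.

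In Section 3.2, inequality (3) replaces the first-round chain of bounds. Together with (1), it also supplies all three of these missing steps, with no further estimate.

## 5. Conclusion

We have proved the NOMP stability theorem of Lin and Kung at full strength from one inequality. The reason it holds is that the atom with the largest coefficient error cannot be orthogonal to the residual. That atom is therefore a true atom still missing from the fit, and it has larger correlation than any incorrect atom.
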